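\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\QEX}{\mathrm{QEX}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\title{Learning DNFs under product distributions via swap tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kanade, Rocchetto, and Severini that quantum examples suffice to learn DNF formulae in polynomial time under constant-bounded product distributions. In each round the learner compares two examples, qubit by qubit, with swap tests. It then corrects its hypothesis on the inputs that agree with a third example in the coordinates where a test failed. It estimates neither the distribution nor any Fourier coefficient. The analysis consists of three elementary inequalities and a telescoping sum.
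\end{abstract}

\section{Introduction}

Learning formulae in disjunctive normal form (DNF) has been a benchmark for the \emph{probably approximately correct} (PAC) model ever since Valiant defined it~\cite{Val84}. Under the uniform distribution, random examples suffice to do so in quasi-polynomial time~\cite{Ver90}. Polynomial time can be reached with stronger access to the target. Jackson achieved it with membership queries~\cite{Jac97}, and Bshouty and Jackson with \emph{quantum examples}, which are superpositions of labelled inputs~\cite{BJ98}.

Kanade, Rocchetto, and Severini~\cite{KRS18} extended the quantum result to every product distribution whose vector of biases $\mu$ is bounded away from $\pm1$. Their learner estimates $\mu$, builds a $\mu$-biased quantum Fourier transform from the estimate, and uses it to locate the heavy Fourier coefficients of the target. It estimates these coefficients and passes them to an algorithm of Feldman~\cite{Fel12}, which reconstructs the target. That algorithm in turn runs a Kushilevitz--Mansour search~\cite{KM93,KST09} on each of its intermediate hypotheses. This chain of results is the simplest earlier proof that we know.

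\subsection{Overview of our results}

We prove the same theorem with a learner that repeats a single step (Theorem~\ref{thm:main}). Let $f$ be the target and let $g$, with values in $[0,1]$, be the current approximation. The learner obtains a set $S$ of coordinates from one measurement of two quantum examples. It then draws a classical example $(z,f(z))$ and adds a small multiple of $f(z)-g(z)$ to $g$ on the subcube $\{x:x_S=z_S\}$.

Two observations keep the proof short. The first is that two independent samples from a product distribution can exchange any coordinate without changing their joint law. The measurement associated with these exchanges is the same for all $\mu$, and a single inner product shows that it finds useful sets $S$. This removes the biased quantum Fourier transform, its approximation by a finite gate set, the estimation of $\mu$, and the perturbation analysis that this estimation requires.

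The second is that, for \emph{every} set $S$, the expected first-order gain of the correction is a sum of squares. A useless set does no harm to first order, so the learner can act on whichever set it observes without testing it. This removes the list of heavy coefficients, the estimates of their values, and the Kushilevitz--Mansour search.

The proof invokes no theorem from learning theory. It uses the inequalities of Cauchy--Schwarz, Jensen, and Markov, and Hoeffding's inequality once, for the routine amplification of confidence. The number of examples is independent of the number of variables, even though $\mu$ is unknown; the estimation of $\mu$ in~\cite{KRS18} uses quadratically many. For $c$-bounded distributions our bounds have degree $O(1/c)$ in the formula size and the inverse accuracy, as in the earlier proof. We do not claim to improve the constant in this exponent.

\subsection{Related work}

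Several ingredients come from earlier work. Lemma~\ref{lem:dnf} is a variant of the structural inequality of Kalai, Samorodnitsky, and Teng~\cite{KST09} and Feldman~\cite[Section~3]{Fel12}, which has its origin in~\cite{Jac97}. We use Feldman's pointwise inequality, but select one term before expanding it, so that long terms need no separate treatment. Clipping the hypothesis and tracking its squared distance from the target also follows~\cite{Fel12}; see~\cite{TTV09} for a related iteration. Taking new quantum samples that depend on the current hypothesis goes back to~\cite{BJ98}. Our correction is a stochastic gradient step in function space. It resembles the steps of Dai et al.~\cite{DXH+14}, which combine a random feature with a random training point.

The measurement is that of the \emph{product test}, introduced by Mintert, Ku\'s, and Buchleitner~\cite{MKB05} and analysed by Harrow and Montanaro~\cite{HM13}. That test checks whether any of its swap tests fails, while we use the set of failures. Bouland, Giurgica-Tiron, and Wright use such exchange symmetries to find a cut across which a state is unentangled~\cite{BGW24}. Cancelling an unknown bias by comparing two samples is von Neumann's idea~\cite{vN51}. Our contribution is the use of this measurement to find correlations of $f-g$, together with a correction that needs no estimates.

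Among later works, Caro~\cite{Car19} applies the transform of~\cite{KRS18} to linear functions, and also handles unknown biases by estimating them. Arunachalam, Grilo, and Yuen~\cite{AGY20} learn DNFs from quantum statistical queries under the uniform distribution, again through Feldman's algorithm. The recent agnostic learners for DNFs, from quantum states~\cite{ADGO25} and from membership queries~\cite{Ghe27}, also concern the uniform distribution.

\subsection*{Organisation}

Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:classical} proves the two classical inequalities, Section~\ref{sec:swap} proves the quantum one, and Section~\ref{sec:learning} combines them. Section~\ref{sec:spectrum} is not needed for learning DNFs. It recovers the result of~\cite{KRS18} on approximating the biased Fourier spectrum.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}

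Inputs lie in $\{0,1\}^n$ and Boolean functions take values in $\{0,1\}$. This differs from the $\pm1$ convention of~\cite{KRS18} only by relabelling. For $S\subseteq[n]=\{1,\dots,n\}$, the restriction of $x$ to $S$ is $x_S$. The indicator of a condition $A$ is $\one[A]$, and $\clip(u)$ is the point of $[0,1]$ nearest to $u$. Empty products equal $1$.

Hoeffding's inequality~\cite{Hoe63} states that the mean of $m$ independent $[0,1]$-valued random variables differs from its expectation by $u$ or more with probability at most $2e^{-2mu^2}$.

\subsection{Product distributions}

Throughout, $\D$ is a distribution on $\{0,1\}^n$ with independent coordinates, and $p_i=\Pr[x_i=1]=(1+\mu_i)/2$. For $c\in(0,1]$ it is \emph{$c$-bounded} if $|\mu_i|\le1-c$ for all $i$. Equivalently, every literal is true with probability at most $1-c/2$.

In expectations, $x,y,z$ are independent samples from $\D$. For a real function $r$ on the cube we write $\norm{r}_1=\Ex_x|r(x)|$ and $\norm{r}_2^2=\Ex_x[r(x)^2]$. Our three inequalities all concern the correlation
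\begin{equation}
\label{eq:delta}
\Delta_S(r)=\Ex_x\Big[r(x)\prod_{i\in S}(x_i-p_i)\Big]
=\Ex_{x,y}\Big[r(x)\prod_{i\in S}(x_i-y_i)\Big].
\end{equation}
The two expressions agree because the $y_i$ are independent with means $p_i$. Up to normalisation this is a biased Fourier coefficient, but only its definition will be used.

A \emph{random rounding} of $g:\{0,1\}^n\to[0,1]$ is the Boolean function $h(x)=\one[\theta<g(x)]$, where one threshold $\theta$ is drawn uniformly from $[0,1)$. For every $x$ and every Boolean $f$,
\begin{equation}
\label{eq:round}
\Ex_\theta[h(x)]=g(x),\qquad \Pr\nolimits_\theta[h(x)\ne f(x)]=|f(x)-g(x)|.
\end{equation}

\subsection{Quantum computation and the swap test}

A classical circuit for a Boolean function $h$ gives a reversible circuit of proportional size that maps $\ket{x,0}$ to $\ket{x,h(x)}$ and resets its workspace~\cite{Ben73}.

Let $W$ exchange two qubits. The \emph{swap test}~\cite{BCWW01} is the measurement with projectors $(I+W)/2$ (``pass'') and $(I-W)/2$ (``fail''). To perform it, apply a Hadamard gate to a fresh qubit, use that qubit to control $W$, apply a second Hadamard gate to it, and measure it.

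Suppose that a measurement outcome has projector $\Pi$, and that $\ket{\Phi}$ is a vector of norm at most $1$ with $\Pi\ket{\Phi}=\ket{\Phi}$. By Cauchy--Schwarz, the probability of this outcome in a state $\ket{\Psi}$ is
\begin{equation}
\label{eq:test}
\norm{\Pi\ket{\Psi}}^2\ge|\langle\Phi|\Pi|\Psi\rangle|^2=|\langle\Phi|\Psi\rangle|^2.
\end{equation}

\subsection{Quantum PAC learning}

An \emph{$s$-term DNF} is an OR of at most $s$ terms, each an AND of literals. We assume $s\ge1$. Each call to the quantum example oracle $\QEX(f,\D)$ supplies a copy of
\[
\sum_x\sqrt{\D(x)}\ket{x,f(x)}.
\]
Measuring a copy gives a classical example $(z,f(z))$ with $z\sim\D$.

The learner is given this oracle, the parameters $n,s,c$, and $\epsilon,\delta\in(0,1)$. It is not given $\mu$. With probability at least $1-\delta$, it must output a classical circuit $h$ whose \emph{error} $\Pr_x[h(x)\ne f(x)]$ is at most $\epsilon$. It is \emph{efficient} if, for each fixed $c$, its running time is polynomial in $n$, $s$, $1/\epsilon$, and $1/\delta$.

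\section{Approximating DNFs by corrections on subcubes}
\label{sec:classical}

We first show that a poor approximation to a DNF leaves a large correlation. This is the only place where we use the form of $f$ or the bound on the biases.

\begin{lemma}
\label{lem:dnf}
Let $\D$ be $c$-bounded, let $f$ be an $s$-term DNF, and let $g:\{0,1\}^n\to[0,1]$. Put $r=f-g$ and $\gamma=\norm{r}_1/(2s+1)$. Then $|\Delta_S(r)|\ge\gamma^{1+2/c}$ for some $S\subseteq[n]$.
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. View the terms $T_j$ of $f$ as $\{0,1\}$-valued functions. Where $f=1$ we have $r\ge0$ and $\sum_jT_j\ge1$. Where $f=0$ we have $r\le0$ and $\sum_jT_j=0$. Hence, at every point,
\[
|r|\le r\cdot\Big(2\sum_jT_j-1\Big).
\]
Taking expectations gives $|\Ex[rT]|\ge\gamma$ for some conjunction $T$, either a term or the empty conjunction $1$. In particular $T$ is satisfiable. Let $V$ be its set of variables. Since $|r|\le1$,
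\[
\gamma\le\Ex[T]\le(1-c/2)^{|V|}\le2^{-c|V|/2},
\qquad\text{so}\qquad 2^{-|V|}\ge\gamma^{2/c}.
\]
Each literal of $T$ equals $p_i+(x_i-p_i)$ or $(1-p_i)-(x_i-p_i)$. Multiplying out expresses $\Ex[rT]$ as a linear combination of the $2^{|V|}$ numbers $\Delta_S(r)$, $S\subseteq V$, with coefficients in $[-1,1]$. One of these numbers has absolute value at least $\gamma2^{-|V|}\ge\gamma^{1+2/c}$.
\end{proof}

A single classical example turns a correlation into progress. Neither the size nor the sign of the correlation has to be known.

\begin{lemma}
\label{lem:step}
Let $f$ be Boolean, let $g:\{0,1\}^n\to[0,1]$, and put $r=f-g$. Fix any $S\subseteq[n]$ and $\eta>0$. Draw $z\sim\D$ and define
\begin{equation}
\label{eq:update}
g'(x)=\clip\big(g(x)+\eta\,r(z)\,\one[x_S=z_S]\big).
\end{equation}
Then $\Ex_z\norm{f-g'}_2^2\le\norm{r}_2^2-2\eta\,\Delta_S(r)^2+\eta^2$.
\end{lemma}

\begin{proof}
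Clipping does not increase the distance from $f(x)$, and $|r(z)|\le1$. Therefore
\[
(f(x)-g'(x))^2\le r(x)^2-2\eta\,r(x)r(z)\one[x_S=z_S]+\eta^2.
\]
For $b\in\{0,1\}^S$ let $m_b=\Ex_x\big[r(x)\one[x_S=b]\big]$. Averaged over $x$ and $z$, the right-hand side is $\norm{r}_2^2-2\eta\sum_bm_b^2+\eta^2$. By Cauchy--Schwarz,
\[
\Delta_S(r)^2=\Big(\sum_bm_b\prod_{i\in S}(b_i-p_i)\Big)^2
\le\Big(\sum_bm_b^2\Big)\prod_{i\in S}\big(p_i^2+(1-p_i)^2\big)
\le\sum_bm_b^2.\qedhere
\]
\end{proof}

\section{Quantum swap sampling}
\label{sec:swap}

It remains to find the set $S$. Given $g:\{0,1\}^n\to[0,1]$, the procedure $\textsc{Sample}(g)$ acts as follows.
\begin{enumerate}
\item Draw a random rounding $h$ of $g$.
\item Take two quantum examples, with input registers $x$ and $y$. Compute $h(x)$ into a fresh qubit.
\item For each $i\in[n]$, apply the swap test to the qubits $x_i$ and $y_i$. Return the set of indices whose test fails.
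\end{enumerate}

\begin{lemma}[Swap sampling]
\label{lem:swap}
Let $f$ be Boolean and let $\D$ be any product distribution. Then $\textsc{Sample}(g)$ returns each $S\subseteq[n]$ with probability at least $\Delta_S(f-g)^2/4$.
\end{lemma}

\begin{proof}
Fix $h$. With the three label qubits written last, the state before the tests is
\[
\ket{\Psi}=\sum_{x,y}\sqrt{\D(x)\D(y)}\,\ket{x,y}\ket{f(x),h(x),f(y)}.
\]
Consider the vector
\[
\ket{\Phi}=\Big(\sum_{x,y}\sqrt{\D(x)\D(y)}\prod_{i\in S}(x_i-y_i)\ket{x,y}\Big)
\otimes\Big(\frac12\sum_{u,v,w\in\{0,1\}}(u-v)\ket{u,v,w}\Big).
\]
The first factor has norm at most $1$ because $|x_i-y_i|\le1$, and the second has norm $1$.

Exchanging $x_j$ with $y_j$ preserves $\D(x)\D(y)$, since $\D$ is a product distribution. It negates $\prod_{i\in S}(x_i-y_i)$ if $j\in S$ and preserves it otherwise. Thus the $j$th swap sends $\ket{\Phi}$ to $-\ket{\Phi}$ for $j\in S$ and to $\ket{\Phi}$ for $j\notin S$, so the projector of the outcome $S$ fixes $\ket{\Phi}$. Moreover, by~\eqref{eq:delta},
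\[
\langle\Phi|\Psi\rangle=\frac12\,\Ex_{x,y}\Big[(f(x)-h(x))\prod_{i\in S}(x_i-y_i)\Big]=\frac12\,\Delta_S(f-h).
\]
Now apply~\eqref{eq:test} and average over $h$. By Jensen's inequality, the linearity of $\Delta_S$, and~\eqref{eq:round}, the probability of $S$ is at least
\[
\tfrac14\,\Ex_\theta\big[\Delta_S(f-h)^2\big]\ge\tfrac14\big(\Ex_\theta\,\Delta_S(f-h)\big)^2=\tfrac14\,\Delta_S(f-g)^2.\qedhere
\]
\end{proof}

\section{Quantum learning of DNF formulae}
\label{sec:learning}

The three lemmas now give the main result.

\begin{theorem}
\label{thm:main}
For every constant $c\in(0,1]$, $s$-term DNF formulae are efficiently PAC-learnable from quantum examples under unknown $c$-bounded product distributions. The learner uses $(2s/\epsilon)^{O(1/c)}\log(2/\delta)$ examples and runs in time polynomial in $n$, $(2s/\epsilon)^{1/c}$, and $\log(2/\delta)$.
\end{theorem}

\begin{proof}
Let $k=4+8/c$, let $M$ be the least power of two with $M\ge4\big(4(2s+1)/\epsilon\big)^k$, and let $\eta=1/M$. One run of the learner starts from $g_0=0$ and proceeds as follows.
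\begin{enumerate}
\item For $t=0,\dots,M^2-1$, obtain $S$ from $\textsc{Sample}(g_t)$, measure a fresh example to get $(z,f(z))$, and form $g_{t+1}$ from $g_t$ by the rule~\eqref{eq:update}.
\item Choose $\tau$ uniformly from $\{0,\dots,M^2-1\}$ and output a random rounding of $g_\tau$.
\end{enumerate}

\emph{Error.} Put $r_t=f-g_t$ and $\gamma_t=\norm{r_t}_1/(2s+1)$. Lemmas~\ref{lem:step} and~\ref{lem:swap}, followed by Lemma~\ref{lem:dnf}, give
\[
\Ex\big[\norm{r_{t+1}}_2^2\bigm|g_t\big]
\le\norm{r_t}_2^2-\frac\eta2\sum_S\Delta_S(r_t)^4+\eta^2
\le\norm{r_t}_2^2-\frac\eta2\,\gamma_t^k+\eta^2.
\]
Take expectations and sum over $t$. The squared norms telescope, leaving
\[
\frac\eta2\sum_{t<M^2}\Ex[\gamma_t^k]\le\norm{r_0}_2^2+M^2\eta^2\le2.
\]
Hence $\Ex[\gamma_\tau^k]\le4/M$. By~\eqref{eq:round} and Jensen's inequality, the expected error of the output is
\[
\Ex\norm{r_\tau}_1=(2s+1)\,\Ex[\gamma_\tau]\le(2s+1)(4/M)^{1/k}\le\epsilon/4.
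\]

\emph{Confidence.} By Markov's inequality, a run has error at most $\epsilon/2$ with probability at least $1/2$. Make $L=\lceil\log_2(2/\delta)\rceil$ independent runs, and return the hypothesis with the fewest mistakes on $\lceil8\epsilon^{-2}\ln(4L/\delta)\rceil$ fresh classical examples. Except with probability $\delta/2$, some run has error at most $\epsilon/2$. By Hoeffding's inequality, except with probability $\delta/2$, all $L$ empirical errors are within $\epsilon/4$ of the true ones. When both events hold, the returned hypothesis has error at most $\epsilon$.

\emph{Cost.} A run uses $3M^2$ examples, and $M=(2s/\epsilon)^{O(1/c)}$. We store $g_t$ as the list of its $t$ corrections, each given by a set, a point, and an increment. We evaluate it by applying these corrections in order. By induction its values are integer multiples of $M^{-t}$. Arithmetic with $O(t\log M)$ bits is therefore exact, and a rounding depends only on the first $t\log_2M$ binary digits of $\theta$. Thus $g_t$ and its roundings have circuits that can be constructed in time polynomial in $n$ and $M$. Each round uses these circuits a constant number of times and performs $n$ swap tests, which gives the stated running time.
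\end{proof}

The learner uses only Hadamard gates, classical reversible gates, and measurements in the computational basis. In particular, no gate has to be approximated.

\section{The $\mu$-biased Fourier spectrum}
\label{sec:spectrum}

The proof above bypasses the quantum extended Kushilevitz--Mansour theorem of~\cite[Section~5]{KRS18}. That theorem is of independent interest, so we include a direct proof. As in that section of~\cite{KRS18}, the vector $\mu\in(-1,1)^n$ is now given and arbitrary one-qubit gates are allowed. The measurement below is theirs. We replace their use of the Dvoretzky--Kiefer--Wolfowitz inequality by a union bound. Write
\[
F=2f-1,\qquad \phi_S(x)=\prod_{i\in S}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad \hat F(S)=\Ex[F\phi_S].
\]

\begin{theorem}
\label{thm:spectrum}
Let $f$ be any Boolean function, let $\epsilon,\delta\in(0,1)$, and put $\ell=\log(2/(\epsilon\delta))$. Given $\mu\in(-1,1)^n$ and $O(\ell/\epsilon^2)$ quantum examples, one can list the non-zero entries of a vector $\tilde F$ such that, with probability at least $1-\delta$, there are at most $4/\epsilon^2$ of them and $\max_S|\tilde F(S)-\hat F(S)|\le\epsilon$. This takes $O(n\ell^2/\epsilon^4)$ gates and arithmetic operations.
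\end{theorem}

\begin{proof}
The vectors $\ket{v_S}=\sum_x\sqrt{\D(x)}\phi_S(x)\ket{x}$ form the tensor product of the one-qubit orthonormal bases
\[
\big\{\sqrt{1-p_i}\ket0+\sqrt{p_i}\ket1,\ \ -\sqrt{p_i}\ket0+\sqrt{1-p_i}\ket1\big\}.
\]
In particular $\Ex[\phi_S^2]=1$ and $\sum_S\hat F(S)^2=1$. Measure the input register of an example in this basis. Applying~\eqref{eq:test} to $\ket{v_S}\otimes(\ket1-\ket0)/\sqrt2$ shows that $S$ occurs with probability at least $\hat F(S)^2/2$. At most $\epsilon^{-2}$ sets have $|\hat F(S)|\ge\epsilon$. Except with probability $\delta/2$, all of them occur within $q=\lceil2\epsilon^{-2}\ln(2/(\epsilon^2\delta))\rceil$ repetitions.

The variable $F\phi_S$ has variance at most $1$. By Chebyshev's inequality, its mean over a batch of $\lceil64/\epsilon^2\rceil$ fresh classical examples is within $\epsilon/4$ of $\hat F(S)$ with probability at least $3/4$. Let $J$ be the least odd integer with $J\ge8\ln(4q/\delta)$. For each observed set take the median of $J$ batch means, using the same batches for all sets. By Hoeffding's inequality and a union bound, all medians are accurate to $\epsilon/4$ except with probability $2qe^{-J/8}\le\delta/2$.

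Keep the medians of absolute value at least $3\epsilon/4$, and set all other entries of $\tilde F$ to zero. Every set that is not kept has $|\hat F(S)|<\epsilon$. Every set that is kept has $|\hat F(S)|\ge\epsilon/2$, so at most $4/\epsilon^2$ are kept. The main cost is that of evaluating at most $q$ functions $\phi_S$ on $O(\ell/\epsilon^2)$ examples.
\end{proof}

For $\delta\le1/2$ these costs are within the $O(\log^2(1/\delta)/\epsilon^8)$ examples and $O(n\log^2(1/\delta)/\epsilon^8)$ gates stated in~\cite{KRS18}.

\begin{thebibliography}{BCWW01}
\small

\bibitem[ADGO25]{ADGO25} S.~Arunachalam, A.~Dutt, A.~Gheorghiu, and M.~de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.

\bibitem[AGY20]{AGY20} S.~Arunachalam, A.~B. Grilo, and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240.

\bibitem[BCWW01]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf. Quantum fingerprinting. \emph{Physical Review Letters} 87, 2001.

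\bibitem[Ben73]{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development} 17, 1973.

\bibitem[BGW24]{BGW24} A.~Bouland, T.~Giurgica-Tiron, and J.~Wright. The state hidden subgroup problem and an efficient algorithm for locating unentanglement. arXiv:2410.12706.

\bibitem[BJ98]{BJ98} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM Journal on Computing} 28, 1998.

\bibitem[Car19]{Car19} M.~C. Caro. Quantum learning Boolean linear functions w.r.t.\ product distributions. arXiv:1902.08753.

\bibitem[DXH+14]{DXH+14} B.~Dai, B.~Xie, N.~He, Y.~Liang, A.~Raj, M.-F. Balcan, and L.~Song. Scalable kernel methods via doubly stochastic gradients. \emph{NIPS}, 2014. arXiv:1407.5599.

\bibitem[Fel12]{Fel12} V.~Feldman. Learning DNF expressions from Fourier spectrum. \emph{COLT}, 2012. arXiv:1203.0594.

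\bibitem[Ghe27]{Ghe27} A.~Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

\bibitem[HM13]{HM13} A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimisation. \emph{Journal of the ACM} 60, 2013. arXiv:1001.0017.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem[Jac97]{Jac97} J.~C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{Journal of Computer and System Sciences} 55, 1997.

\bibitem[KM93]{KM93} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing} 22, 1993.

\bibitem[KRS18]{KRS18} V.~Kanade, A.~Rocchetto, and S.~Severini. Learning DNFs under product distributions via $\mu$-biased quantum Fourier sampling. arXiv:1802.05690.

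\bibitem[KST09]{KST09} A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.

\bibitem[MKB05]{MKB05} F.~Mintert, M.~Ku\'s, and A.~Buchleitner. Concurrence of mixed multipartite quantum states. \emph{Physical Review Letters} 95, 2005.

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\bibitem[Val84]{Val84} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM} 27, 1984.

\bibitem[Ver90]{Ver90} K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.

\bibitem[vN51]{vN51} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series} 12, 1951.

\end{thebibliography}

\end{document}
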